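# Coupled Background Items Can Turn Snapshots into Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional data record which of $n$ irreversible events an individual has acquired, but not when. Gotovos et al. (2021) showed that many independent background items of known rate reveal the observation time. We show that background items whose rates respond to the events can reveal the time of every event, in every individual observed before a fixed horizon. The responses need not be known. The events may be non-Markovian and may influence the observation time, provided that all rates are bounded above and below.

Suppose that each of $m$ mutually non-interacting background items responds multiplicatively to boundedly many events, that each event affects at most a third of these items, and that the responses satisfy a rank condition. From $N$ snapshots, a polynomial-time algorithm recovers the histories with error $\sqrt{\log(mN)/m}+1/\sqrt N$, up to a polynomial factor in $n$ and the conditioning. For dense, well-conditioned responses of vanishing strength $\eta$, fixed $n$ and $N=m$, the threshold for recovering individual orders is $\eta\asymp m^{-1/2}$, up to a factor $\sqrt{\log m}$. We also prove that two independent items leave every mutual hazard network with finitely many alternatives, and that some networks are not identified by any number of them.

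## 1 Introduction

The order in which irreversible events accumulate is the central object in the study of cancer progression, and it is rarely observed. A typical data set holds one unordered set of alterations per tumor. Oncogenetic trees (Desper et al., 1999), conjunctive Bayesian networks (Gerstung et al., 2009) and mutual hazard networks (Schill et al., 2020) supply the missing order through a model of the dynamics. Their conclusions depend on that model, on a homogeneous population, and on how tumors come to be observed. Diaz-Uriarte and Johnston (2023) review these assumptions, and Schill et al. (2024) address the last one with a parametric model of observation.

Gotovos, Burkholz, Quackenbush and Jegelka (2021) pointed out that even a correct model can leave the order underspecified. They proposed to include additional items that are usually discarded. For independent items with a common known rate, they proved that the posterior of the observation time concentrates as the items become numerous. This raises the question of how much of the past the additional items can hold.

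A clock has limits. We prove that two independent items remove all continuous ambiguity from every mutual hazard network, with no genericity assumption (Theorem 1). Yet two networks with nearly disjoint sets of likely orders can remain indistinguishable under a perfect clock. Even for a known network, a clock generally yields only a distribution over the orders that a given individual might have followed.

Our main result is that these limits can disappear when the additional items depend on the items of interest. Under sparsity and rank conditions on this unknown dependence, we reconstruct in polynomial time the complete history of every individual observed before a fixed horizon (Theorem 2). No model of the dynamics is fitted. The histories need only be sufficiently varied, which holds for any process whose rates are bounded above and below (Theorem 3). Dense and very weak dependence also suffices under a rank condition, almost down to the information-theoretic limit (Theorem 4 and Proposition 1). We know of no earlier guarantee for reconstructing individual histories from single binary snapshots with unknown dynamics.

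There is a biological precedent for this dependence. Some alterations leave signatures in the spectrum of passenger mutations (Alexandrov et al., 2013), and the signature of two defects need not be the sum of their separate signatures (Haradhvala et al., 2018). The timing methods of Gerstung et al. (2020) and Rubanova et al. (2020) use allele frequencies and copy numbers, whereas we use only presence and absence.

Several of our tools are established. We denoise a binary matrix by nuclear-norm penalization (Negahban and Wainwright, 2011; Davenport et al., 2014). We separate latent factors by known zeros and intersections of subspaces (Anderson and Rubin, 1956; Chen et al., 2020). Those methods leave the scale of each factor free, so they cannot by themselves say which of two events is older. The structure of accumulation provides both the factorization and the missing scales.

## 2 Problem setup

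Let $V=\{1,\dots,n\}$, $n\ge2$, be the items of interest. A *history* is a vector $H=(T,a_1,\dots,a_n)$ with $0\le a_i\le T$. Here $T$ is the observation time. The *age* $a_i$ is the time from the arrival of $i$ to the observation, and is zero if $i$ is absent. The state at time $t\le T$ is $X(t)=\{i:a_i>T-t\}$, and the observed set is $S=X(T)$.

Let $V_+$ contain $m$ background items. In state $X\subseteq V$, item $j\in V_+$ arrives at rate $\lambda_j(X)$, and its cumulative rate is $\Lambda_j(H)$, where

$$\lambda_j(X)=w_j\prod_{i\in X}(1+u_{ij}),\qquad \Lambda_j(H)=\int_0^T\lambda_j(X(t))\,dt .$$

A *mutual hazard network* is a chain started at $\emptyset$ in which all items have rates of this product form. Its parameters are $w_j=e^{\theta_{jj}}$ and $w_{ij}=1+u_{ij}=e^{\theta_{ij}}$. We call $i$ a *parent* of $j$ if $u_{ij}\ne0$. The independent items of Gotovos et al. have no parents.

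There are $N$ samples with hidden histories $H_1,\dots,H_N$. For sample $s$ we see $S_s$ and the indicators that the background items are absent,

$$Z_{sj}=\mathbf 1\{E_{sj}>\Lambda_j(H_s)+e_{sj}\},\qquad |e_{sj}|\le\zeta T_s. \tag{1}$$

The thresholds $E_{sj}$ are independent standard exponential variables. The histories and the perturbations $e_{sj}$ may depend on the thresholds in any way. In particular, background items may influence both $V$ and the observation time.

With $\zeta=0$, equation (1) is the usual construction in which an item arrives when its cumulative rate reaches its threshold. A positive $\zeta$ allows for unmodeled effects, such as interactions within $V_+$, that change each rate by at most $\zeta$.

Outside Section 3.1, we fix $R\ge2$ and assume that $\lambda_j(X)\in[1/R,R]$ for all $j$ and $X$. The data carry no unit of time, so we choose the unit in which $\frac1m\sum_jw_j=1$. We take $m,N\ge2$ and put

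$$\varepsilon=\sqrt{\frac{\log(mN)}m}+\frac1{\sqrt N}+\zeta .$$

We call the sampling *regular* if the following hold:

- The samples, including their thresholds and perturbations, are independent and identically distributed.
- Until time $T$, the observation and each absent item of $V$ have stochastic intensities in $[1/R,R]$, and no two of these events coincide.

The intensities may depend on time, on the entire past, and on hidden characteristics of the individual.

Our algorithms are given the split into $V$ and $V_+$ and the numerical bounds in the assumptions. They are not given $w$, $u$, the parents, or the law of the histories. We write $\sigma_{\min}(M)=\min_{\|c\|=1}\|Mc\|$.

## 3 The value of dependent items

### 3.1 Warmup: the limits of a clock

Consider a mutual hazard network observed at an independent standard exponential time. Call two networks on $V$ *equivalent* if they give the same distribution of observed sets after independent background items with a common rate are added. Without such items, Gotovos et al. exhibit a continuum of equivalent networks. Two items always rule this out.

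**Theorem 1.** *With two independent background items, every mutual hazard network is equivalent to only finitely many others.*

The proof is in Appendix A. The conclusion cannot be improved to uniqueness. Take $n=3$, let $\theta_{12}=\theta_{23}=\theta_{31}=\alpha>0$, and set all other parameters to zero. By rotational symmetry, the probability of a set at any time depends only on its size. Exchanging two labels therefore preserves all these probabilities, although it reverses the cycle.

No number of independent items distinguishes these two networks, and neither do exact observation times. For large $\alpha$, however, one almost always follows the orders $123$, $231$ or $312$, while the other almost always follows the remaining three.

### 3.2 Background items as a record of the past

Expanding the product in $\lambda_j$ and integrating gives

$$\Lambda_j(H)=\sum_{A\in\mathcal F}f_A(H)\,U_{jA},\qquad f_\emptyset=T,\quad f_A=\min_{i\in A}a_i,\quad U_{jA}=w_j\prod_{i\in A}u_{ij}. \tag{2}$$

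Here $\mathcal F$ consists of all subsets of parent sets. Fix an integer $d\ge1$ and a number $\kappa\in(0,1/2]$. We use one condition on the responses and one on the histories.

**(A)** Each background item has at most $d$ parents. Each $i\in V$ is a parent of at least one and at most $m/3$ background items. The $m\times|\mathcal F|$ matrix $U$ satisfies $\sigma_{\min}(U)\ge\kappa\sqrt m$.

**(B)** For each $i\in V$, form the matrix $(f_A(H_s))$ from the samples with $i\notin S_s$ and $T_s\le R$, and from the sets $A\in\mathcal F$ with $i\notin A$. This matrix has $\sigma_{\min}\ge\kappa\sqrt N$.

One more quantity measures whether the scale of each age can be determined. Call $A$ a *reference* for $i$ if $|A|\le1$, $i\notin A$ and $A\cup\{i\}\in\mathcal F$. Define

$$\rho_i=\max\left\{\frac{f_{A\cup\{i\}}(H_s)}{f_A(H_s)}:\ A\text{ a reference for }i,\ T_s\le R,\ f_A(H_s)\ge\kappa\right\},\qquad \Delta=\max_i(1-\rho_i).$$

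Thus $\rho_i=1$ if, in a single sample with $T_s\le R$, item $i$ precedes an item of age at least $\kappa$ with which it shares a child. Taking $A=\emptyset$ shows that $\rho_i$ is also close to $1$ if $i$ arrives very early in some sample.

**Theorem 2.** *Assume (A). There is a constant $C=C(d,R)$ and an algorithm, running in polynomial time for fixed $d$ and $R$, with the following property. With probability at least $1-1/N$, if the histories satisfy (B), then*

$$\|\hat H_s-H_s\|_\infty\le(n/\kappa)^C(\varepsilon+\Delta)\qquad\text{for every }s\text{ with }T_s\le R.$$

This theorem assumes no stochastic model for the histories. Under regular sampling, both (B) and $\Delta$ can be dropped from the statement.

**Theorem 3.** *Assume (A) and regular sampling. For fixed $d$ and $R$, there is a constant $C$ and a polynomial-time algorithm that, with probability at least $1-1/N$, achieves*

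$$\|\hat H_s-H_s\|_\infty\le(n/\kappa)^C\varepsilon\qquad\text{for every }s\text{ with }T_s\le R.$$

*For each sample, the probability that $T_s\le R$ and the estimated order of $S_s$ contains any mistake is at most $(n/\kappa)^C\varepsilon$.*

The proofs are in Appendices B and C.

### 3.3 Nearly independent items

When the responses are weak, no sparsity is needed. Write $u_i=(u_{ij})_{j\in V_+}$.

**Theorem 4.** *Assume regular sampling. Suppose that $|u_{ij}|\le\eta\le1$ for all $i,j$, and that*

$$\sigma_{\min}\big([\mathbf 1,\ u_1/\eta,\ \dots,\ u_n/\eta]\big)\ge\kappa\sqrt m .$$

*Then both conclusions of Theorem 3 hold with $\varepsilon/\eta+\eta$ in place of $\varepsilon$. The constant $C$ and the exponent of the running time depend only on $R$.*

The next proposition shows that the dependence on $\eta\sqrt m$ is nearly optimal, and that a term like $\Delta$ is needed in Theorem 2.

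**Proposition 1.** *Let $\zeta=0$. The constants $c,C>0$ below depend only on $R$.*

1. *Let the items of $V$ and the observation arrive at rate $1$, independently of each other and of the thresholds. Let $w,u$ be known, with $|u_{ij}|\le\eta$. For any estimator and any given sample, with probability at least $c$ we have $T\le2$ and*
$$|\hat a_1-a_1|\ge c\min\{1,1/(\eta\sqrt m)\}.$$
*With probability at least $ce^{-C\eta^2m}$, we have $T\le2$ and items $1,2$ are both present and wrongly ordered.*

2. *Fix the histories. Define $\rho_i^0$ like $\rho_i$, but over all samples and references with $f_A(H_s)>0$. If $0<\rho_i^0\le\rho<1$, then replacing $u_i$ by $\rho u_i$ and every age $a_i$ by $a_i/\rho$ leaves the distribution of the data unchanged.*

The proofs are in Appendices D and E. Fix $n,\kappa,R$, and let $N=m\to\infty$, $\zeta=0$ and $\eta\to0$. Individual orders are then recovered with vanishing error probability if $\eta^2m/\log m\to\infty$. If $\eta^2m$ stays bounded, this is impossible in general, even with all parameters known.

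### 3.4 Discussion

Theorem 3 covers the cycle of Section 3.1, mixtures of subtypes, rates that depend on the order of earlier events, and diagnosis triggered by the events themselves, as long as the rates are bounded above and below. The horizon $R$ can be enlarged at the cost of a larger $C$.

Condition (A) holds for random responses of any fixed nonzero strength once $m$ is polynomially large (Lemma 3 in Appendix C). Some rank condition is necessary, because exchanging the ages of two present items with $u_i=u_l$ does not change any $\Lambda_j$. The bound $m/3$ serves to distinguish a change in all background rates from a change in the speed of time.

Theorem 2 does not need early-stage samples. Condition (B) can hold when every sample lacks just one item of $V$.

## 4 Efficient reconstruction

We now describe the algorithm of Theorem 2. Constants $c,C>0$ depend only on $d$ and $R$. Products and quotients of vectors are entrywise, and $\|x\|_m=\|x\|/\sqrt m$.

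### 4.1 Cumulative rates

Discard the samples in which fewer than a fraction $e^{-R^2}/2$ of the background items are absent. Put $R'=2R(R^2+2)$. Let $\varphi(x)=e^{-x}$ on $[0,RR']$, extended to a $C^2$ function whose second derivative is constant on each remaining half-line. Then $c\le\varphi''\le1$. On the retained samples, compute

$$\hat\Lambda=\arg\min_M\ \sum_{s,j}\big(Z_{sj}M_{sj}+\varphi(M_{sj})\big)+\tau\|M\|_*,\qquad \tau=C\varepsilon\sqrt{nNm}, \tag{3}$$

where $\|\cdot\|_*$ is the nuclear norm. By (2), the true matrix $\Lambda=(\Lambda_j(H_s))$ has rank at most $(n+1)^d$.

### 4.2 Subspaces of single items

The rows of $\Lambda$ with $i\notin S_s$ span exactly the columns $U_A$ with $i\notin A$. Intersecting these spans over all items leaves the line through $w$. Intersecting them over all items except $i$ leaves the plane spanned by $w$ and $wu_i$.

To do this stably, let $\hat\Lambda^{(i)}$ consist of the rows of $\hat\Lambda$ with $i\notin S_s$. Let $\hat P_i$ project onto its right singular vectors with singular value above $\kappa^2\sqrt{Nm}/2$. For $B\subset V$ with $|B|\le1$, let $\hat{\mathcal E}_B$ be the span of the lowest $|B|+1$ eigenvectors of

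$$\hat L_B=\sum_{i\notin B}(I-\hat P_i).$$

### 4.3 Responses up to scale

Let $\hat w$ be the vector of mean $1$ in $\hat{\mathcal E}_\emptyset$, with entries clipped to $[1/R,R]$. Choose $\hat x_i\in\hat{\mathcal E}_{\{i\}}$ orthogonal to $\hat w$, with $\|\hat x_i\|_m=1$. Subtract from $\hat x_i/\hat w$ its median entry, and clip to $[-C/\kappa,C/\kappa]$. The result $\hat v_i$ estimates an unknown multiple $\alpha_iu_i$.

For $|A|\le d$, form $\hat U_A=\hat w\prod_{i\in A}\hat v_i$. Let $\hat U$ be the matrix of those columns with $\|\hat U_A\|_m\ge c\kappa$. Their index sets estimate $\mathcal F$.

### 4.4 Single samples

For each retained sample, solve the convex problem

$$\hat b_s=\arg\min_b\ \frac1m\sum_j\Big(Z_{sj}(\hat Ub)_j+\varphi\big((\hat Ub)_j\big)\Big). \tag{4}$$

The coordinate $\hat b_{sA}$ estimates $f_A(H_s)/\alpha_A$, where $\alpha_A=\prod_{i\in A}\alpha_i$.

### 4.5 A common time scale

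For a reference $A$ of $i$, the ratio $\hat b_{s,A\cup\{i\}}/\hat b_{sA}$ estimates $\alpha_i^{-1}f_{A\cup\{i\}}/f_A$. The fraction $f_{A\cup\{i\}}/f_A$ never exceeds $1$, and it equals $1$ when $i$ came first. The extreme ratio therefore reveals the scale.

Among the samples and references with $|\hat b_{sA}|\ge\kappa^2/2$, let $\hat r_i$ be the ratio of largest absolute value. Output

$$\hat T_s=\hat b_{s\emptyset},\qquad \hat a_{si}=\hat b_{s\{i\}}/\hat r_i,$$

and order $S_s$ by decreasing estimated age. Every step is a spectral computation, a strongly convex minimization, or a scan of polynomially many numbers. Inverse-polynomial numerical accuracy suffices.

## 5 Conclusion

Independent background items date a sample. Under the stated rank conditions, background items that respond to the events of interest date each event within it, without a model of how those events or the observation arise. We have not optimized the polynomial factors, and we report no experiments. Whether a particular cohort contains enough responsive items is an empirical question. Polynomial-time reconstruction for responses that are both dense and strong remains open.

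## A Proof of Theorem 1

In this appendix all indices belong to $V$. Let $\tilde q_S=\sum_{l\notin S}w_l\prod_{i\in S}w_{il}$ be the rate of leaving $S$, and put

$$\pi_x(S)=\int_0^\infty e^{-xt}\,\mathbb P(X(t)=S)\,dt .$$

The common background rate $w_+$ is determined by the frequency $w_+/(1+w_+)$ of either background item. The probability of observing $S$ with $r$ specified background items absent is $\pi_{1+rw_+}(S)$. Hence the data determine $\pi_x$ at three values of $x$, including $x=1$. For $S\ne\emptyset$, the forward equation gives

$$(x+\tilde q_S)\pi_x(S)=\sum_{l\in S}\pi_x(S\setminus\{l\})\,w_l\prod_{i\in S\setminus\{l\}}w_{il}. \tag{5}$$

**Singletons and pairs.** We have $\pi_x(\emptyset)/\pi_x(\{i\})=(x+\tilde q_{\{i\}})/w_i$, which determines $w_i$ and $\tilde q_{\{i\}}$. Next,

$$\frac{\pi_x(\{i,l\})(x+\tilde q_{\{i\}})(x+\tilde q_{\{l\}})}{w_iw_l\,\pi_x(\emptyset)}=\frac{w_{il}(x+\tilde q_{\{l\}})+w_{li}(x+\tilde q_{\{i\}})}{x+\tilde q_{\{i,l\}}}.$$

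Two quotients of linear functions that agree at three points are identical. Letting $x\to\infty$ shows that $w_{il}+w_{li}$ is determined.

**A direction at infinity.** Regard these known sums, together with (5) at $x=1$, as polynomial equations in the off-diagonal entries $w_{il}$. Suppose that they have infinitely many solutions. An infinite complex algebraic set is unbounded. Normalizing an unbounded sequence of complex solutions and passing to a subsequence gives a nonzero limit $(g_{il})$. Set $g_{ii}=0$. The terms of highest degree yield

$$g_{il}=-g_{li},\qquad \sum_lw_l\prod_{i\in S}g_{il}=0\quad\text{for all }S\ne\emptyset. \tag{6}$$

**A dimension count.** The following argument is in the spirit of the splitting theorem of Lovitz and Petrov (2023). Label the nonzero rows of $g$ by $J=\{1,\dots,r\}$. By antisymmetry, each row $g_i$ with $i\in J$ is a nonzero function supported on $J$. By (6), the functional $\mu(h)=\sum_{l\in J}w_lh(l)$ vanishes on every nonempty product of distinct rows.

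Let $W_k\subseteq\mathbb C^J$ be spanned by the products $\prod_{i\in S}g_i$ with $S\subseteq\{1,\dots,k\}$. Since $\dim W_0=1$ and $\dim W_r\le r$, some $k$ has $W_k=W_{k-1}$. Then $g_kW_{k-1}\subseteq W_{k-1}$, so every positive power of $g_k$ lies in $g_kW_{k-1}\subseteq\ker\mu$.

Choose a polynomial $P$ with $P(0)=0$ that equals $1$ at every nonzero value of $g_k$. Then

$$0=\mu(P(g_k))=\sum_{l:\,g_{kl}\ne0}w_l>0,$$

a contradiction. ∎

## B Proof of Theorem 2

Write $x\lesssim y$ for $x\le(n/\kappa)^Cy$, and $O^*(y)$ for a quantity whose absolute value is $\lesssim y$. Unmarked matrix norms are operator norms. We have $|\mathcal F|\lesssim1$, $|u_{ij}|\le R^2$ and $|U_{jA}|\le C$.

We may assume that $\varepsilon\le(\kappa/n)^{C_0}$ for a large constant $C_0$. Otherwise the output $\hat H_s=0$ meets the claimed bound once $C$ is large enough.

For the samples with $T_s\le R'$, put $\xi_{sj}=Z_{sj}-e^{-\Lambda_j(H_s)}$. These variables need not be independent or centered, since the histories may depend on the thresholds.

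**Lemma 1.** *Fix at most $(n+1)^d+1$ vectors $g\in[-1,1]^m$. With probability at least $1-1/(10N)$, the following hold for all choices of histories and perturbations:*

1. $\|\xi\|\le C\varepsilon\sqrt{nNm}$.
2. $|\langle g,\xi_s\rangle|/m\le C\varepsilon\sqrt n$ *for each of the vectors $g$ and each $s$ with $T_s\le R'$.*
3. *In every sample, the fraction of thresholds above $R^2+2$ is at most $e^{-R^2-2}+C\varepsilon$.*

*Proof.* Let $\mathcal G$ be the set of histories with $T\le R'$ whose coordinates are multiples of $1/m$. Then $|\mathcal G|\le(Cm)^{n+1}$. By (2), rounding a history down to $\mathcal G$ changes each $\Lambda_j$ by at most $C/m$. For a fixed tuple $(H'_s)\in\mathcal G^N$, define

$$\xi'_{sj}=\mathbf 1\{E_{sj}>\Lambda_j(H'_s)\}-e^{-\Lambda_j(H'_s)},\qquad K_{sj}=\mathbf 1\{|E_{sj}-\Lambda_j(H'_s)|\le\zeta R'+C/m\}.$$

Each of $\xi'$ and $K-\mathbb EK$ has independent centered entries bounded by $1$. Also $\mathbb EK_{sj}\le C(\zeta+1/m)$.

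A matrix with such independent entries has norm at most $C(\sqrt N+\sqrt m+t)$, except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t^2=CnN\log(mN)$ and a union bound over $\mathcal G^N$. This gives $\|\xi'\|+\|K\|\le C\varepsilon\sqrt{nNm}$ for all tuples.

Row $s$ depends only on $H'_s$. Hoeffding's inequality and a union bound over $s$, $\mathcal G$ and $g$ give

$$|\langle g,\xi'_s\rangle|+\sum_jK_{sj}\le Cm\varepsilon\sqrt n .$$

Now take $H'_s$ to be the rounding of $H_s$ whenever $T_s\le R'$. On those rows, $|\xi_{sj}-\xi'_{sj}|\le K_{sj}+C/m$. A matrix dominated entrywise in absolute value by a nonnegative matrix has no larger operator norm. This proves parts 1 and 2. Part 3 is Hoeffding's inequality. ∎

Apply the lemma to the constant vector and to the columns of $U$ divided by $C$. The rest of the proof is deterministic.

**Step 1: cumulative rates.** If $T_s\le R$, then $\Lambda_j(H_s)\le R^2$, so the sample is retained by part 2. If $T_s>R'$, then $\Lambda_j(H_s)+e_{sj}\ge T_s/(2R)>R^2+2$, so it is discarded by part 3. From now on, matrices are restricted to the retained rows. In particular, $\|\xi\|\le\tau$.

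Put $\Gamma=\hat\Lambda-\Lambda$. The smooth part of (3) has gradient $\xi$ at $\Lambda$. Strong convexity and optimality give

$$c\|\Gamma\|_F^2\le\tau\|\Gamma\|_*+\tau\big(\|\Lambda\|_*-\|\Lambda+\Gamma\|_*\big).$$

Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_2$ is obtained by projecting $\Gamma$ away from both the row and column spaces of $\Lambda$. Then $\operatorname{rank}\Gamma_1\le2|\mathcal F|$, $\|\Gamma_1\|_F\le\|\Gamma\|_F$, and $\|\Lambda+\Gamma_2\|_*=\|\Lambda\|_*+\|\Gamma_2\|_*$. The right side above is therefore at most $2\tau\|\Gamma_1\|_*\le2\tau\sqrt{2|\mathcal F|}\,\|\Gamma\|_F$. Hence

$$\|\Gamma\|_F\lesssim\varepsilon\sqrt{Nm}. \tag{7}$$

**Step 2: subspaces.** For $B\subseteq V$, let $\mathcal E_B=\operatorname{span}\{U_A:A\in\mathcal F,\ A\subseteq B\}$. Let $P_i$ project onto $\mathcal E_{V\setminus\{i\}}$.

If $i\notin S_s$, then $f_A(H_s)=0$ whenever $i\in A$. By (A) and (B), the matrix $\Lambda^{(i)}$ of these rows has row space $\mathcal E_{V\setminus\{i\}}$, and its nonzero singular values are at least $\kappa^2\sqrt{Nm}$. By (7) and Weyl's inequality, the threshold in Section 4.2 selects the correct rank. Wedin's theorem then gives $\|\hat P_i-P_i\|\lesssim\varepsilon$. (See Stewart and Sun, 1990, for the perturbation bounds used here.)

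Let $|B|\le1$ and $L_B=\sum_{i\notin B}(I-P_i)$. Write $x=Ub+x^\perp$, with $x^\perp$ orthogonal to the columns of $U$. By (A),

$$\|(I-P_i)x\|^2\ge\|x^\perp\|^2+\kappa^2m\sum_{A\ni i}b_A^2 .$$

Summing over $i\notin B$ and using $\|U\|^2\lesssim m$, we obtain

$$\operatorname{dist}(x,\mathcal E_B)^2\lesssim\|x^\perp\|^2+\kappa^2m\sum_{A\not\subseteq B}b_A^2\le x^\top L_Bx. \tag{8}$$

Thus $L_B$ has kernel $\mathcal E_B$, of dimension $|B|+1$, and its other eigenvalues are at least $(\kappa/n)^C$. By the Davis–Kahan theorem, the projections onto $\hat{\mathcal E}_B$ and $\mathcal E_B$ differ in norm by $O^*(\varepsilon)$.

**Step 3: responses.** Since $w$ spans $\mathcal E_\emptyset$, has mean $1$ and has entries in $[1/R,R]$, we get $\|\hat w-w\|_m\lesssim\varepsilon$.

Project $\hat x_i$ onto $\mathcal E_{\{i\}}$, remove its component along $w$, and normalize. This gives a vector

$$x_i=w(\alpha_iu_i+\beta_i),\qquad x_i\perp w,\quad\|x_i\|_m=1,\quad\|\hat x_i-x_i\|_m\lesssim\varepsilon .$$

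By (A), $|\alpha_i|,|\beta_i|\le1/\kappa$. Also $x_i$ is an orthogonal projection of $\alpha_iwu_i$, so $|\alpha_i|\ge c$.

It follows that $\delta:=\|\hat x_i/\hat w-(\alpha_iu_i+\beta_i)\|_m\lesssim\varepsilon$. At least two thirds of the entries of $\alpha_iu_i+\beta_i$ equal $\beta_i$, and at most one ninth of all entries have error above $3\delta$. The median of $\hat x_i/\hat w$ is therefore within $3\delta$ of $\beta_i$. Hence $\|\hat v_i-\alpha_iu_i\|_m\lesssim\varepsilon$.

All factors of $\hat U_A$ have entries bounded by $C/\kappa$. Replacing them one at a time gives

$$\|\hat U_A-\alpha_AU_A\|_m\lesssim\varepsilon\qquad(|A|\le d).$$

The norm $\|\alpha_AU_A\|_m$ is at least $c\kappa$ for $A\in\mathcal F$ and is zero otherwise. With a small enough constant in its threshold, Section 4.3 thus recovers $\mathcal F$ exactly. Let $\tilde U$ have columns $\alpha_AU_A$ for $A\in\mathcal F$. Then $\|\hat U-\tilde U\|\lesssim\varepsilon\sqrt m$ and $\sigma_{\min}(\hat U)\ge c\kappa\sqrt m$.

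**Step 4: single samples.** Put $b_{sA}=f_A(H_s)/\alpha_A$, so that $\tilde Ub_s$ is row $s$ of $\Lambda$. The objective in (4) is strongly convex with modulus at least $c\kappa^2$. Its gradient at $b_s$ is

$$\frac1m\tilde U^\top\xi_s+\frac1m(\hat U-\tilde U)^\top\xi_s+\frac1m\hat U^\top\big(\varphi'(\hat Ub_s)-\varphi'(\tilde Ub_s)\big).$$

Each term has norm $O^*(\varepsilon)$. For the first, use Lemma 1. For the second, use $\|\xi_s\|\le\sqrt m$. For the third, use $\varphi''\le1$ and $\|b_s\|\lesssim1$. Therefore $\|\hat b_s-b_s\|\lesssim\varepsilon$ for every retained sample.

**Step 5: scales.** Apply (B) for some $l\ne i$ to the column $\{i\}$. It shows that some sample has $\kappa\le a_{si}\le T_s\le R$. Hence $\rho_i$ is well defined and at least $\kappa/R$.

For every pair $(s,A)$ examined in Section 4.5, Step 4 gives

$$\alpha_i\frac{\hat b_{s,A\cup\{i\}}}{\hat b_{sA}}=\frac{f_{A\cup\{i\}}(H_s)}{f_A(H_s)}+O^*(\varepsilon),$$

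and the fraction on the right lies in $[0,1]$. The pair attaining $\rho_i$ has $|b_{sA}|\ge\kappa^2$, so it is among those examined. As $\rho_i$ is much larger than the error term,

$$\rho_i-O^*(\varepsilon)\le\alpha_i\hat r_i\le1+O^*(\varepsilon),\qquad \alpha_i\hat r_i\ge\frac\kappa{2R}.$$

Finally, $\hat T_s=T_s+O^*(\varepsilon)$ and

$$\hat a_{si}=\frac{a_{si}+O^*(\varepsilon)}{\alpha_i\hat r_i}=a_{si}+O^*(\varepsilon+\Delta).\qquad∎$$

## C Proof of Theorem 3

**Lemma 2.** *Let $\mathcal F$ be a family of sets of size at most $d$ that is closed under subsets and contains all singletons. Suppose that the sampling is regular, $N\ge n^C$ and $\kappa\le cn^{-(d+3)/2}$. With probability at least $1-1/(10N)$, condition (B) holds and $\Delta\le C\log(nN)/N$.*

*Proof.* Consider the filtration generated only by the arrivals in $V$ and the observation. The intensities in this filtration are conditional expectations of the original ones, so they also lie in $[1/R,R]$. The density of a history is the product of the intensities of its events, times the exponential of minus the integrated total intensity (Brémaud, 1981).

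For $B\in\mathcal F$, consider the region

$$\Omega_B=\{S=B,\ 0<a_l<T\text{ for }l\in B,\ T<1/n\}.$$

On this region the density is at least $R^{-d-1}e^{-R(n+1)/n}\ge c$.

The functions $f_A$ with $A\subseteq B$ are linearly independent on $\Omega_B$. Indeed, a linear relation extends to the boundary by continuity. Choose a minimal $A$ with nonzero coefficient and set the ages outside $A$ to zero. Only the term $f_A$ remains, which is a contradiction.

These functions are homogeneous of degree one, and $\Omega_B$ has dimension at most $d+1$. Scaling gives

$$\int_{\Omega_B}\Big(\sum_{A\subseteq B}b_Af_A\Big)^2\ge cn^{-d-3}\sum_{A\subseteq B}b_A^2 .$$

Summing over the sets $B\in\mathcal F$ with $i\notin B$ yields

$$\mathbb E\Big[\Big(\sum_{A\not\ni i}b_Af_A\Big)^2\mathbf 1\{i\notin S,\ T\le R\}\Big]\ge cn^{-d-3}\sum_{A\not\ni i}b_A^2 .$$

By Hoeffding's inequality, with probability at least $1-1/(20N)$, every entry of each corresponding empirical moment matrix is within $C\sqrt{\log(nN)/N}$ of its mean. Since $N\ge n^C$, this proves (B).

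For $x\le1$, the probability that $i$ arrives before both time $x$ and the observation is at least $\int_0^xR^{-1}e^{-2Rt}dt\ge cx$. Given this, $T\in[1,2]$ with probability at least $e^{-R}(1-e^{-1/R})$. Such a sample has $a_i/T\ge1-x$. Taking $x=C\log(nN)/N$, one exists for every $i$ with probability at least $1-1/(20N)$. ∎

To prove Theorem 3, replace $\kappa$ by $\min\{\kappa,cn^{-(d+3)/2}\}$, which changes only $C$. As before, we may assume that $\varepsilon$ is small, so $N\ge n^C$. Lemma 2 gives (B) and $\Delta\lesssim\varepsilon$. Appendix B then gives the error bound, with total failure probability below $1/N$.

Let $\delta$ denote that bound. The estimated order is correct unless two items arrive within $2\delta$ of each other. The upper bound on the intensities gives this probability at most $2Rn^2\delta$. Adding the failure probability $1/N\le\varepsilon$ proves the second claim. ∎

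The following lemma justifies the statement about random responses in Section 3.4.

**Lemma 3.** *Draw the parameters of the background items independently from one distribution, with rates in $[1/R,R]$ and at most $d$ parents. Suppose that each possible parent set has probability at least $p$, and that each $i$ is a parent with probability in $(0,1/4]$. Given the parent set, let its responses be independent with variances at least $\eta^2$, where $0<\eta\le1$. If $m\ge(n/(p\eta))^C$, then (A) holds with $\kappa=c\sqrt p\,\eta^d$ with probability at least $1-1/m$.*

*Proof.* Given a parent set $B$, the second-moment matrix of $(\prod_{i\in A}u_{ij})_{A\subseteq B}$ is a tensor product of at most $d$ matrices of size two. Each has determinant at least $\eta^2$ and trace at most $C$. Its least eigenvalue is therefore at least $c\eta^{2d}$.

Summing over parent sets and using $w_j\ge1/R$ gives $\mathbb E(\sum_Ab_AU_{jA})^2\ge cp\eta^{2d}\|b\|^2$. Now apply Hoeffding's inequality to the entries of $U^\top U/m$ and to the number of children of each item. Normalizing the time unit changes only the constants. ∎

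## D Proof of Theorem 4

Put $\delta=\varepsilon+\eta^2$, so that the target error is $\delta/\eta$. We may assume that $\delta/\eta\le(\kappa/n)^{C_0}$ for a large $C_0$. In particular, $n\eta\le1/2$.

Replace the rates by their linear approximations $w_j(1+\sum_{i\in X}u_{ij})$. These lie in $[1/(2R),2R]$ and differ from the true rates by at most $Cn^2\eta^2$. Thus (1) holds with

$$\Lambda_j(H)=w_jT+\sum_iw_ju_{ij}a_i,$$

after replacing $R$ by $2R$ and $\zeta$ by $\zeta+Cn^2\eta^2$. This is (2) with $\mathcal F=\{A:|A|\le1\}$, and $\Lambda_j$ is still $C$-Lipschitz in the supremum norm. Lemma 1 and Step 1 therefore apply with $d=1$ and with error $O^*(\delta)$.

Split the samples into two halves. We estimate the responses on one half and reconstruct the histories of the other, and then exchange their roles. Decrease $\kappa$ by a polynomial factor in $n$ so that Lemma 2 applies to both halves, and so that

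$$\bar U=[w,\ wu_1/\eta,\ \dots,\ wu_n/\eta]$$

has $\sigma_{\min}(\bar U)\ge\kappa\sqrt m$. Below, $N$ denotes the size of the half in use.

**Subspaces.** Step 1 gives $\|\Gamma\|\lesssim\delta\sqrt{Nm}$. The nonzero singular values of $\Lambda^{(i)}$ are now at least $\eta\kappa^2\sqrt{Nm}$, so we multiply the threshold in Section 4.2 by $\eta$. Inequality (8) holds with $\bar U$ in place of $U$, and its constants do not involve $\eta$. Hence Step 2 recovers each $P_i$ and each $\mathcal E_B$ with error $O^*(\delta/\eta)$.

**A sharper estimate of $w$.** By Weyl's inequality, $\|\hat\Lambda^{(i)}(I-\hat P_i)\|\le\|\Gamma\|$. Therefore $\|\Lambda^{(i)}(I-\hat P_i)\|\le2\|\Gamma\|$. By (B), there is a vector $y$ with $y^\top\Lambda^{(i)}=w^\top$ and $\|y\|\le1/(\kappa\sqrt N)$. It follows that

$$\|(I-\hat P_i)w\|_m\lesssim\delta,\qquad w^\top\hat L_\emptyset w\lesssim\delta^2m .$$

The matrix $\hat L_\emptyset$ is positive semidefinite, and its second smallest eigenvalue is at least $(\kappa/n)^C$. So $w$ is within $O^*(\delta)$ of its lowest eigenspace in the norm $\|\cdot\|_m$. This gives $\|\hat w-w\|_m\lesssim\delta$.

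**Single samples.** Omit the median step. Let $\hat U$ have the columns $\hat w$ and $\hat x_1,\dots,\hat x_n$, with the latter clipped to $[-C/\kappa,C/\kappa]$. As in Step 3, column $i$ is within $O^*(\delta/\eta)$ of

$$x_i=w(\alpha_iu_i/\eta+\beta_i),\qquad c\le|\alpha_i|\le1/\kappa,\quad|\beta_i|\le1/\kappa .$$

In particular, $\sigma_{\min}(\hat U)\ge(\kappa/n)^C\sqrt m$. For a retained sample in the other half, the coordinates of its row $\Lambda_s$ in the basis $w,x_1,\dots,x_n$ are

$$b_{s\{i\}}=\eta a_{si}/\alpha_i,\qquad b_{s\emptyset}=T_s-\sum_i\beta_ib_{s\{i\}}=T_s+O^*(\eta).$$

The less accurate columns thus have coefficients of size $O^*(\eta)$, and so $\|\hat Ub_s-\Lambda_s\|_m\lesssim\delta$.

The matrix $\hat U$ is independent of the thresholds in this half. Applying Lemma 1 conditionally to its rescaled columns gives $\|\hat U^\top\xi_s\|/m\lesssim\delta$. The gradient of (4) at $b_s$ therefore has norm $O^*(\delta)$. By strong convexity, $\|\hat b_s-b_s\|\lesssim\delta$.

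**Scales.** Since $\eta\le\delta/\eta$, we have

$$\hat b_{s\emptyset}=T_s+O^*(\delta/\eta),\qquad \hat b_{s\{i\}}/\eta=a_{si}/\alpha_i+O^*(\delta/\eta).$$

Step 5 applies to these quantities within the reconstructed half, where $\Delta\lesssim\varepsilon$ by Lemma 2. This proves the error bound. Increasing the constants in Lemmas 1 and 2 makes the total failure probability of their six applications at most the reciprocal of the full sample size. The statement about orders follows as in Appendix C. ∎

## E Proof of Proposition 1

**Part 1.** The other samples carry no information about the given one, since all parameters are known. Suppose that $T\in[1,2]$. Changing one age by $h$ changes each $\Lambda_j$ by at most $R\eta h$. The probabilities $e^{-\Lambda_j}$ are bounded away from $0$ and $1$. The Kullback–Leibler divergence between the two laws of the background items is therefore at most $Cm\eta^2h^2$.

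Reveal $T$ and all ages except $a_1$ to the estimator. Choose $h=c\min\{1,1/(\eta\sqrt m)\}\le1/2$. By Pinsker's inequality, the laws for $a_1=a$ and $a_1=a+h$ have total variation distance at most $1/2$. The two probabilities of an error of at least $h/2$ thus sum to at least $1/2$. The conditional density of $a_1$ is at least $e^{-2}$ on $(0,1)$. Integrating over $a\in(0,1/2)$ and $T\in[1,2]$ proves the first claim.

For the second claim, the event that $T\in[1,2]$ and $1,2\in S$ has probability at least $c$. Exchanging $a_1$ and $a_2$ preserves the law of the history, reverses their order, and gives divergence at most $C\eta^2m$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-C\eta^2m}$. Averaging proves the claim.

**Part 2.** Since $\rho_i^0<1$, every sample has $a_i/\rho\le T$. It also has $a_i/\rho\le a_l$ for each present $l\ne i$ with $\{i,l\}\in\mathcal F$. So the modified vector is a history with the same observed set.

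Let $A\in\mathcal F$ contain $i$. If some item of $A$ is absent, then $f_A=0$ before and after the change. Otherwise $f_A$ changes from $a_i$ to $a_i/\rho$, while $U_A$ is multiplied by $\rho$. Every term of (2) is unchanged. The new rates are convex combinations of the old ones, so they remain in $[1/R,R]$. ∎
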